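# Demand Response with Competing Providers: Which Billing Mechanisms Keep Subscriptions Stable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Demand Response program is of little use if its consumers keep leaving it. We consider consumers with temporal preferences who each choose one provider and a load profile. Providers apply a common billing mechanism with arbitrary profit ratios, and consumers have arbitrary fixed costs for each provider. We assume at least two time periods and continuously differentiable, strictly convex system costs. Among all anonymous, continuous and budget-balanced mechanisms, hourly or not, we determine those for which every market has a stable state. With rigid loads, they are exactly the weighted Shapley values, and for any other mechanism it is NP-hard to decide whether a stable state exists. With flexible loads and consumers who take the other loads as given, they are exactly the weighted Shapley values whose weights depend only on daily energy. If consumers anticipate that the others will reschedule, there is no such mechanism.

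## I. Introduction

In game theoretic models of Demand Response (DR), a provider shares its costs among consumers, who then schedule their loads. The two standard mechanisms are the Daily Proportional (DP) billing of [2] and the Hourly Proportional (HP) billing of [3]. Jacquot, Beaude, Gaubert and Oudjane [1] added temporal preferences to this model. They showed that DP, and HP with quadratic costs, yield potential games, and they found HP to be the more robust to preferences. Their population is fixed, and they close by asking what happens when consumers can leave the program or change provider. We answer the corresponding design question: which mechanisms guarantee a state that no consumer wants to leave?

The closest results concern cost sharing over sets of resources. Chen, Roughgarden and Valiant [4] proved, for fixed resource costs, that the only budget-balanced rules guaranteeing a pure equilibrium are generalized weighted Shapley values. Gopalakrishnan, Marden and Wierman [5] extended this to arbitrary costs. For proportional sharing, the cost functions guaranteeing an equilibrium are characterized in [6], [7]. These results let a player select several resources at once, whereas a consumer has only one provider.

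When each player selects a single resource, other rules can guarantee an equilibrium (see [8] and the discussion in [5]). A potential is not necessary even with player-specific payoffs, as Milchtaich showed for costs that increase with the number of users [9]. Weighted players with private constants are studied in [10], [11]. Monderer and Shapley [12] characterized the Shapley value by the fact that the participation game has an exact potential. We require only that a stable state exist.

Our results hold for anonymous, continuous and budget-balanced mechanisms, with at least two periods and continuously differentiable, strictly convex costs. A guarantee must cover any number of providers, any profit ratios and any fixed subscription costs. The answer depends on the flexibility of consumers.

- With rigid loads, stability is guaranteed exactly by the weighted Shapley values (Thm. 1). For every other mechanism, deciding stability is NP-hard (Thm. 2).
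- With flexible, myopic consumers, the weights must in addition depend only on daily energy (Thm. 3).
- With flexible, foresighted consumers, no mechanism guarantees stability (Thm. 4).

Among mechanisms that post unit prices as functions of the aggregated load, only HP with quadratic costs passes the first two tests (Cor. 1).

Sec. II presents the model and Sec. III the notions of stability. Sec. IV proves the results. Sec. V gives small explicit examples with quadratic costs.

## II. Context and Subscription Game

### A. Consumers and temporal preferences

A day has $H\ge2$ periods. A *profile* is an element of $\Theta:=\mathbb R_+^H\setminus\{0\}$, and $e_h$ is the unit load in period $h$. As in [1], consumer $n$ chooses a profile in a polytope

$$\mathcal L_n:=\Big\{\ell\in\mathbb R_+^H:\ \textstyle\sum_h\ell^h=E_n,\ \ \underline\ell_n^h\le\ell^h\le\overline\ell_n^h\ \ \forall h\Big\},\qquad E_n>0 .$$

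He has a preferred profile $\hat\ell_n\in\mathcal L_n$ and a discomfort $w_n\|\ell-\hat\ell_n\|^2$ with $w_n>0$. In the notation of [1], $w_n=\alpha\omega_n/(1-\alpha)$, for any fixed preference factor $\alpha\in(0,1)$. The consumer is *rigid* if $\mathcal L_n$ is a single point, and *flexible* otherwise.

### B. Billing mechanisms

The cost of an aggregated load $L$ is $C(L):=\sum_hC_h(L^h)$. Throughout, each $C_h:[0,\infty)\to\mathbb R$ is continuously differentiable and strictly convex, with $C_h(0)=0$.

**Definition 1 (Mechanism).** A mechanism assigns a bill $b(u|S)$ to each profile $u$ and each finite multiset $S$ of profiles of the other subscribers. It is continuous for each size of $S$, and the bills of any group add up to the cost of its aggregated load.

Anonymity is built into the notation. Bills may be negative and may couple the periods in any way. We write $S,v$ for $S$ with $v$ added, and

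$$\delta(u|v;S):=b(u|S,v)-b(u|S)$$

for the effect of $v$ on the bill of $u$. We omit $S$ when it is empty.

With $L$ the aggregated load, including $u$, the mechanisms of [1] are

$$b^{\rm DP}(u|S)=\frac{\sum_hu^h}{\sum_hL^h}\,C(L),\qquad b^{\rm HP}(u|S)=\sum_{h:L^h>0}\frac{u^h}{L^h}\,C_h(L^h).$$

**Definition 2 (Weighted Shapley mechanism [13]).** Let $\beta:\Theta\to(0,\infty)$ be continuous. Each subscriber $u$ draws an independent exponential variable of rate $\beta(u)$, and subscribers are served in decreasing order of these variables. The bill $b^\beta(u|S)$ is the expected increase of $C$ when $u$ is served.

Write the cost of each group as the sum of the dividends $\Delta(T)$ of its nonempty subgroups $T$. The increase due to $u$ is the sum of the dividends of the subgroups in which $u$ is served last. In a given $T\ni u$, this has probability $\beta(u)/\sum_{v\in T}\beta(v)$. Hence, as in [14],

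$$b^\beta(u|S)=\beta(u)\,[P(S,u)-P(S)],\qquad P(S):=\sum_{\emptyset\ne T\subseteq S}\frac{\Delta(T)}{\sum_{v\in T}\beta(v)} .\tag{1}$$

### C. Subscription game

A *market* has finitely many consumers and providers. Provider $j$ charges $\kappa_jb$, where $\kappa_j>0$ is its profit ratio, as in [1], [2]. Consumer $n$ has access to a nonempty set of providers and bears a fixed *fee* $\phi_{n,j}\in\mathbb R$ at provider $j$, which may also express a taste for that provider. If he chooses $j$ and $\ell_n$, and the other subscribers of $j$ have profiles $S$, his cost is

$$f_n:=\kappa_j\,b(\ell_n|S)+\phi_{n,j}+w_n\|\ell_n-\hat\ell_n\|^2 .\tag{2}$$

A consumer with a single accessible provider is *captive*. A provider accessible to a single consumer is an *outside option*: it gives him a constant optimal cost, which the fee can set at any level.

*Rescaling* means multiplying all $\kappa_j$, $\phi_{n,j}$ and $w_n$ by a common positive factor. It changes no decision, so requiring $\kappa_j\ge1$ would not affect our results.

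## III. Myopic versus Foresighted Stability

A *state* specifies a provider and a feasible profile for each consumer. For fixed subscriptions, the subscribers of each provider play the consumption game of [1], with bills $\kappa_jb$.

**Definition 3 (Myopic stability).** A state is myopically stable if no consumer can lower (2) by changing his provider, his profile or both, all other choices being fixed.

**Definition 4 (Foresighted stability).** A state is foresightedly stable if the profiles at each provider form a Nash Equilibrium (NE) of its consumption game, and no consumer has a profitable switch. A switch to $j$ is profitable if the consumption game of $j$ with this consumer added has a NE, and he is strictly better off in every such NE.

We consider three *settings*. In the *rigid* setting all consumers are rigid, and the two definitions coincide. In the *myopic* and *foresighted* settings consumers may be flexible, and we use Def. 3 and Def. 4 respectively. A mechanism *guarantees stability* in a setting if every market of that setting has a stable state.

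## IV. Properties

### A. Potential property and existence of stable states

Sufficiency follows from the classical potential argument [12], [14].

**Proposition 1.** *Let $b=b^\beta$, and suppose that $\beta$ takes a constant value $\beta_n$ on each $\mathcal L_n$. Then the market has a myopically stable state.*

*Proof:* Let $j_n$ be the provider of $n$, let $S_j$ be the profiles at provider $j$, and set

$$W:=\sum_j\kappa_jP(S_j)+\sum_n\frac{\phi_{n,j_n}+w_n\|\ell_n-\hat\ell_n\|^2}{\beta_n}.$$

By (1), a deviation of $n$ changes $f_n$ by $\beta_n$ times the change in $W$. The function $W$ is continuous on a compact set of states, and any minimizer is stable. ∎

### B. Passing a signal through a market

For the converse, we build sub-markets in which the arrival of one consumer changes the price offered to another.

The *quote* of a rigid consumer $u$ at provider $j$ is $\kappa_jb(u|S)$, where $S$ consists of the profiles of the other subscribers. In the foresighted setting, these are their equilibrium profiles in the presence of $u$, and we only use providers at which the quotes are uniquely defined.

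**Definition 5 (Link).** A link from $u$ to $v$ consists of finitely many providers, *internal* consumers who have access only to these providers, and two further rigid consumers: the *input*, with profile $u$, and the *output*, with profile $v$. Each of these two has access to one provider of the link, and is either *in* or *out* of it.

There must be numbers $p,p'$ and $a,\gamma>0$ such that, for all positions of the input and output, whenever no internal consumer wants to deviate:

1. the quote of the input lies in $[p,p+a]$;
2. the quote of the output is *high* (at least $p'+\gamma a$) for one position of the input, and *low* (at most $p'$) for the other.

The link is *positive* if the quote is high when the input is in, and *negative* if it is high when the input is out. We call $a$ its *range*, $\gamma a$ its *margin* and $\gamma$ its *gain*.

Rescaling preserves sign and gain. The simplest example is one provider with $\kappa=1$ and captive rigid consumers $S$, accessible to both $u$ and $v$. If $\delta(v|u;S)\ne0$, this *elementary link* has the sign of $\delta(v|u;S)$ and gain

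$$|\delta(v|u;S)|/a\qquad\text{for any }a>0\text{ with }a\ge|\delta(u|v;S)| .\tag{3}$$

**Lemma 1.** *Consider a link from $u$ to $v$ with gain $\gamma_1$ and a link from $v$ to $u'$ with gain $\gamma_2$.*

*(i) For each $\gamma\in(0,\gamma_1\gamma_2)$, they can be chained into a link from $u$ to $u'$ with gain $\gamma$. Its sign is the product of their signs.*

*(ii) If $u'=u$, the signs are opposite and $\gamma_1\gamma_2>1$, then some market has no stable state.*

*Proof:* (i) Take disjoint copies of the links, with ranges $a_1,a_2$. Rescale the second so that $a_2=\gamma a_1/\gamma_2<\gamma_1a_1$. Merge the first output and the second input into one internal consumer, with access to both providers.

Since $a_2<\gamma_1a_1$, we can choose his fees so that his cost in the second link lies strictly between his low and high costs in the first. When no internal consumer wants to deviate, he is therefore in the second link exactly when his quote in the first is high. The result has range $a_1$, margin $\gamma_2a_2=\gamma a_1$ and the stated sign.

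(ii) By (i), there is a negative link from $u$ to $u$ with gain greater than one, whose input and output use different providers. Its margin exceeds its range, so we can merge its input and output and choose fees as above. Suppose that no other consumer wants to deviate. If the merged consumer is at the input provider, his quote at the output provider is low, and he moves there. If he is at the output provider, his quote there is high, and he moves back. ∎

The next lemma holds for every mechanism. It shows that an arrival can always be made to lower someone's quote.

**Lemma 2.** *For all $u,v\in\Theta$, there are links of both signs from $u$ to $v$, made of rigid consumers. In these links there is a unique position of the internal consumers in which none wants to deviate, and it depends only on the position of the input.*

*Proof:* The last property is preserved by chaining, and it will be clear for each piece that we use.

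*Positive links.* Call $u,v$ *neighbours* if $\delta(u|v)>0$ and $\delta(v|u)>0$. Budget balance and strict convexity give

$$\delta(u|u)=C(2u)/2-C(u)>0 .$$

By continuity, all profiles close to $u$ are neighbours of $u$. Since $\Theta$ is connected, any two profiles are joined by a finite sequence of neighbours. Chaining elementary links gives a positive link between them. It now suffices to find one negative link.

*A negative link.* If some value of $\delta$ is negative, an elementary link will do. Assume therefore that $\delta\ge0$ everywhere. We claim that there are profiles $x,y,z$ with

$$b(z|x)>b(z|y)\quad\text{and}\quad b(y|z)>b(y|x).\tag{4}$$

Given the claim, take one provider with input $x$, output $y$ and an internal consumer $z$ whose outside option costs strictly between $b(z|y)$ and $b(z|x)$. If $x$ is in, the quote of $z$ is at least $b(z|x)$, so $z$ leaves and $y$ is quoted $b(y|x)$. If $x$ is out, the quote of $z$ is at most $b(z|y)$, so $z$ subscribes and $y$ is quoted $b(y|z)$. The input has finitely many possible quotes, so this is a negative link.

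*Proof of the claim.* Suppose that (4) has no solution. Consider the open set

$$U:=\{(y,z)\in\Theta^2:\ b(z|y)\ne b(z|z)\}$$

and its mirror image $U':=\{(y,z):(z,y)\in U\}$. Let $(y,z)\in U$.

- If $b(z|z)>b(z|y)$, then $b(z|x)>b(z|y)$ for $x$ near $z$. As (4) fails, $b(y|z)\le b(y|x)$.
- If $b(z|z)<b(z|y)$, then $b(z|y)>b(z|x)$ for $x$ near $z$. As (4) fails with $y$ and $z$ exchanged, $b(y|x)\le b(y|z)$.

In both cases $z$ is a local extremum of $b(y|\cdot)$. A function on $\Theta$ has only countably many locally extremal values, since each is its maximum or minimum on a member of a countable base. By continuity, $b(y|z)$ is thus independent of $z$ on any product of balls of $\Theta$ contained in $U$.

If $U$ and $U'$ intersected, then on some product of balls $C(y+z)=b(y|z)+b(z|y)$ would be a function of $y$ plus a function of $z$. This gives $C(y+z+2d)-2C(y+z+d)+C(y+z)=0$ for small $d\in\Theta$, contradicting strict convexity. So $U$ and $U'$ are disjoint.

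If $(y,z)$ belongs to neither set, then

$$C(y+z)=b(y|y)+b(z|z)=\tfrac12\big(C(2y)+C(2z)\big),$$

so $y=z$. Hence $U$ and $U'$ cover all pairs of distinct profiles.

Finally, take an interior profile $c$ and a small vector $d\ne0$. Since $H\ge2$, we can rotate $d$ continuously to $-d$. The path $(c+d,c-d)$ then joins a pair to its mirror image through pairs of distinct profiles. It lies in $U\cup U'$ and meets both of these disjoint open sets, which is impossible. ∎

The condition $H\ge2$ is needed for the claim. With one period, (4) has no solution under serial cost sharing [15].

**Lemma 3.** *Suppose that $b$ guarantees stability in one of the three settings. Then there is a continuous $\beta:\Theta\to(0,\infty)$ such that:*

*(i) every link from $u$ to $v$ in that setting has gain at most $\beta(v)/\beta(u)$;*

*(ii) $b=b^\beta$.*

*Proof:* (i) Let $\Gamma(u,v)\in(0,\infty]$ be the supremum of the gains of positive links from $u$ to $v$. Then

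$$\Gamma(u,u')\ge\Gamma(u,v)\Gamma(v,u'),\qquad \Gamma(u,v)\Gamma(v,u)\ge1 .\tag{5}$$

The first inequality is Lemma 1(i). The second holds for neighbours by (3), and extends along sequences of neighbours by the first.

If $\Gamma(u,u)>1$, repeated chaining gives positive links from $u$ to $u$ with arbitrarily large gain. Together with the negative link of Lemma 2, they yield an unstable market by Lemma 1(ii). Hence $\Gamma(u,u)\le1$. By (5), $\Gamma$ is finite and $\Gamma(u,v)\Gamma(v,u)=1$.

Fix $u_0$ and set $\beta(v):=\Gamma(u_0,v)$. By (5), $\beta(v)\ge\beta(u)\Gamma(u,v)$ and $\beta(u)\ge\beta(v)\Gamma(v,u)$, so $\Gamma(u,v)=\beta(v)/\beta(u)$. This proves the bound for positive links. A negative link violating it, together with a nearly optimal positive link from $v$ to $u$, would give an unstable market by Lemma 1(ii).

For neighbours, the bound in both directions gives $\beta(v)/\beta(u)=\delta(v|u)/\delta(u|v)$. Hence $\beta$ is continuous.

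(ii) We first show that

$$\frac{\delta(u|v;S)}{\beta(u)}=\frac{\delta(v|u;S)}{\beta(v)}\qquad\text{for all }u,v,S.\tag{6}$$

By (i) and (3), applied in both directions, the two sides have the same absolute value. Suppose that $\delta(u|v;S)>0>\delta(v|u;S)$. Take one provider with captive consumers $S$, and give each of $u,v$ an outside option strictly between his two possible quotes. Then $u$ wants to subscribe exactly when $v$ is absent, and $v$ exactly when $u$ is present. No state is stable, so (6) holds.

We conclude by the balanced contributions argument of [16], [14]. By (1), $b^\beta$ also satisfies (6). Suppose that $b$ and $b^\beta$ agree on groups of fewer than $k$ consumers, and let $r_u$ be the difference between the two bills of $u$ in a group of size $k$. By (6), $r_u/\beta(u)$ is the same for all members. By budget balance, $\sum_ur_u=0$. Hence all $r_u$ vanish, and $b=b^\beta$ by induction. ∎

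### C. Rigid consumers

**Theorem 1.** *A mechanism guarantees stability in the rigid setting if and only if it is a weighted Shapley mechanism.*

*Proof:* Combine Prop. 1 and Lemma 3(ii). ∎

Thus either profitable switches terminate in every rigid market, because they decrease $W$, or there is a rigid market in which they never stop.

Say that a mechanism *posts prices* if $b(u|S)=\sum_hu^h\pi_h(L)$ for some functions $\pi_h$ of the aggregated profile $L$. Both DP and HP do.

**Corollary 1.** *A mechanism that posts prices guarantees stability in the rigid setting, or in the myopic setting, if and only if it is HP and every $C_h$ is quadratic.*

*Proof:* For quadratic costs, only singletons and pairs have nonzero dividends, and (1) shows that HP is $b^\beta$ with $\beta\equiv1$. Prop. 1 then applies.

Conversely, Lemma 3 gives $b=b^\beta$. A consumer who uses only period $h$, and is alone in using it, pays $C_h(L^h)$ under $b^\beta$. So $\pi_h(L)=c_h(L^h)$ whenever $L^h>0$, where $c_h(x):=C_h(x)/x$ is strictly increasing. The mechanism is therefore HP.

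Apply (6) to $u=e_h$, $S=\emptyset$ and any $v$ with $v^h>0$. Both effects are positive and depend on $v$ only through $v^h$, so $\beta(v)=\beta(v^he_h)$. In particular $\beta(xe_h)=\beta(xe_h+ye_k)=\beta(ye_k)$ for $h\ne k$, and $\beta$ is constant.

For consumers using only period $h$, (6) now reads

$$x\,[c_h(T)-c_h(T-y)]=y\,[c_h(T)-c_h(T-x)],\qquad x,y>0,\quad x+y\le T .$$

Comparing any two values of $x$ with one small $y$ shows that all chords of $c_h$ ending at $T$ have the same slope. Hence $c_h$ is affine. ∎

**Theorem 2.** *Fix a mechanism that is not a weighted Shapley mechanism. Deciding whether a rigid market has a stable state is NP-hard, even when profiles, ratios and fees come from a fixed finite list.*

*Proof:* By Thm. 1, there is an unstable rigid market. Let $M$ be one with the fewest consumers, and let $n_0$ be one of them, with profile $u$. Without $n_0$, the market $M$ has a stable state. All links below go from $u$ to $u$ and are built as in Lemma 2.

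Take a 3-SAT formula in which each variable occurs with both signs. For each clause, create a consumer who chooses among three providers, one per literal occurrence, with equal ratios and no fees. Each of these providers is an elementary link with $S=\emptyset$, of which he is the input. Let $s_o$ be true if occurrence $o$ is chosen. The formula is satisfiable if and only if some choices satisfy

$$\Phi:=\bigwedge_{\text{variables }\xi}\neg\Big(\bigvee_{o\text{ of }\xi}s_o\ \wedge\bigvee_{o\text{ of }\neg\xi}s_o\Big).$$

Each $s_o$ appears once. Write $\Phi$ as a tree of AND gates of bounded depth, with negations on edges. Replace each edge by a link of the corresponding sign; at a leaf, chain this link after the elementary one. Replace each gate by one consumer, who is the output of all incoming links and the input of the outgoing link. The link leaving the root is negative, and its output is $n_0$, who keeps his options in $M$.

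Rescale the links by depth so that each range is smaller than the incoming margins, and choose fees as in Lemma 1. A gate consumer then enters his outgoing link exactly when all his incoming quotes are high. Otherwise he takes a cheapest incoming link; by Lemma 2, these quotes do not depend on his own position. Rescale $M$ and choose the fee of $n_0$ so that all his possible costs in $M$ lie strictly between his low and high costs in the last link.

For any choices of the clause consumers, the links and gates can thus be placed so that their consumers are content, and every such placement evaluates $\Phi$. Each clause consumer is then content too: he is alone at his provider, and would share either of the other two with a consumer of profile $u$.

If $\Phi$ is true, $n_0$ leaves $M$, and the rest of $M$ can be made stable. If $\Phi$ is false, $n_0$ must stay in $M$, which has no stable state. So the market has a stable state if and only if the formula is satisfiable. The construction has linear size, and its bounded depth gives a finite list of parameters. ∎

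### D. Flexible and myopic consumers

**Theorem 3.** *A mechanism guarantees stability in the myopic setting if and only if it equals $b^\beta$ for a weight $\beta(u)$ that depends only on the daily energy $\sum_hu^h$.*

*Proof:* Sufficiency is Prop. 1. For necessity, take $\beta$ from Lemma 3. Fix $E>0$, the simplex $Z:=\{z\ge0:\sum_hz^h=E\}$, and $\hat z\in Z$. Let $z(\kappa)$ be the unique minimizer of $\kappa C(z)+\|z-\hat z\|^2$ on $Z$.

We show that $\beta(z(\kappa))$ does not depend on $\kappa$. This suffices: letting $\kappa\to0$ and $\kappa\to\infty$ then gives $\beta(\hat z)=\beta(z^*)$, where $z^*$ minimizes $C$ on $Z$, and $\hat z$ is arbitrary.

Take two providers with ratios $\kappa_1,\kappa_2$, and put $z_i:=z(\kappa_i)$. One flexible consumer, with feasible set $Z$, preferred profile $\hat z$ and $w=1$, has access to both. An input $u_1$ has access to the first and an output $u_2$ to the second, where $u_i:=\varepsilon_i(1,\dots,1)$. Set

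$$I(z,u):=C(z+u)-C(z)-C(u),\qquad K(z,u):=\frac{I(z,u)}{\beta(z)+\beta(u)} .$$

By (1), $\delta(z|u)=\beta(z)K(z,u)$ and $\delta(u|z)=\beta(u)K(z,u)$.

As $\varepsilon_i\to0$, the ratio $I(z,u_i)/\varepsilon_i$ converges uniformly on $Z$ to the positive continuous function $\sum_h(C_h'(z^h)-C_h'(0))$. In particular $\delta(z|u_i)\to0$ uniformly. Hence every optimal profile $z$ at provider $i$, with or without $u_i$, tends to $z_i$, and $K(z,u_i)/K(z_i,u_i)\to1$.

Put $k_i:=\kappa_iK(z_i,u_i)$, which is positive, continuous in $\varepsilon_i$ and tends to zero. We obtain two estimates.

- The flexible consumer, at an optimal profile, raises the quote of $u_i$ by $\beta(u_i)k_i(1+o(1))$.
- The presence of $u_i$ raises his optimal cost at provider $i$ by $\beta(z_i)k_i(1+o(1))$. Indeed, this increase lies between the values of $\kappa_i\delta(z|u_i)$ at the new and old optima.

Fix $\theta\in(0,1)$, and let $\varepsilon_1,\varepsilon_2\to0$ with $\beta(z_2)k_2=\theta\beta(z_1)k_1$. Eventually, fees can place both of his optimal costs at provider 2 strictly between his two optimal costs at provider 1. He then chooses provider 2 exactly when the input is in. This is a positive link with gain

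$$\frac{\beta(u_2)k_2}{\beta(u_1)k_1}(1+o(1))=\frac{\beta(u_2)}{\beta(u_1)}\cdot\theta\,\frac{\beta(z_1)}{\beta(z_2)}\,(1+o(1)).$$

Lemma 3(i) gives $\theta\beta(z_1)\le\beta(z_2)$. Letting $\theta\to1$ and exchanging the providers yields $\beta(z_1)=\beta(z_2)$. ∎

With quadratic costs, any such mechanism therefore coincides with HP on groups of consumers with equal daily energy.

### E. Flexible and foresighted consumers

**Theorem 4.** *No mechanism guarantees stability in the foresighted setting.*

*Proof:* Suppose that $b$ does, and take $\beta$ from Lemma 3, so that $b=b^\beta$. We construct a link that violates Lemma 3(i).

*The cost of entering period 1.* Number the periods so that $C_1'(0)\ge C_2'(0)$, and choose $E>0$ with $C_2'(E)<C_1'(1)$. Put $z_t:=te_1+(E-t)e_2$. If all profiles in $T$ are multiples of $e_1$, then

$$b(z_t|T)=C_2(E-t)+\mathbb E\,[C_1(Y+t)-C_1(Y)],$$

where $Y$ is the load served before $z_t$ in Def. 2. The law of $Y$ has a fixed finite support and is continuous in $t$. So the right derivative of this bill at $t=0$ is

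$$\sigma(T):=\mathbb E\,[C_1'(Y)]-C_2'(E),$$

with $Y$ taken at $t=0$. Adding a profile $\eta e_1$ to $T$ raises $Y$ by $0$ or $\eta$, the latter with positive probability. It therefore strictly increases $\sigma$, by an amount that tends to zero with $\eta$.

Let $S$ consist of $m$ copies of $e_1$. As $m\to\infty$, $\mathbb P(Y\ge1)\to1$, so we can fix $m$ with $\sigma(S)>0$. With $u:=e_1$ and $v:=\eta e_1$ for a small $\eta>0$,

$$0<\sigma(S,v)<\sigma(S,u)<\sigma(S,u,v).$$

Fix $\theta_0\in(\sigma(S,v),\sigma(S,u))$. For all sufficiently small $\varepsilon\in(0,E)$,

$$b(z_t|T)-b(z_0|T)>\theta_0t\qquad\text{for }0<t\le\varepsilon\text{ and }T\in\{(S,u),(S,u,v)\}.\tag{7}$$

*The link.* Take one provider with $\kappa=1$, captive rigid consumers $S$, input $v$ and output $u$. Add a captive flexible consumer with feasible set $\{z_t:0\le t\le\varepsilon\}$, preferred profile $z_\varepsilon$ and weight $w=\theta/(4\varepsilon)$, where $\theta\in(\sigma(S,v),\theta_0)$. His discomfort $\theta(\varepsilon-t)^2/(2\varepsilon)$ is convex in $t$ and has slope $-\theta$ at $0$.

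When $u$ is present, (7) shows that his unique optimum is $z_0$. This profile uses only period 2 and affects no other bill.

When $v$ is present without $u$, his cost has right derivative $\sigma(S,v)-\theta<0$ at $0$, so every optimum has $t>0$. His optimal cost is concave in $\theta$. Choose $\theta$ where it is differentiable. All optima then share the same value of $(\varepsilon-t)^2$, so the optimum $t^*>0$ is unique. All quotes are now uniquely defined.

*Its gain.* The two quotes of the output $u$ are $b(u|S)$ and $b(u|S,v)$. They differ by $\delta(u|v;S)$. The two quotes of the input $v$ are $b(v|S,z_{t^*})$ and $b(v|S,u)$. They differ by

$$\delta(v|u;S)-d,\qquad d:=\delta(v|z_{t^*};S).$$

By Def. 2 and strict convexity, $\delta(u|v;S)$, $\delta(v|u;S)$ and $d$ are positive. Moreover $d\to0$ as $\varepsilon\to0$, since $z_{t^*}$ adds at most $\varepsilon$ to the period-1 load served before $v$. For small $\varepsilon$, we thus have a positive link from $v$ to $u$ with gain

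$$\frac{\delta(u|v;S)}{\delta(v|u;S)-d}>\frac{\delta(u|v;S)}{\delta(v|u;S)}=\frac{\beta(u)}{\beta(v)},$$

where the equality is (6). This contradicts Lemma 3(i). ∎

## V. Examples with Quadratic Costs

The general constructions may use many providers with very different ratios. For the two mechanisms of [1], one provider and outside options are enough. In both examples, $C_h(x)=x^2$ and $\kappa=1$.

### A. Daily billing

Take two rigid consumers, $u=(1,0)$ and $v=(0,2)$. Alone, they pay $1$ and $4$. Together under DP, they pay $5/3$ and $10/3$. Give them outside options costing $4/3$ and $11/3$. Then $v$ wants to subscribe exactly when $u$ is present, and $u$ exactly when $v$ is absent. No state is stable.

### B. Hourly billing

Take three consumers $i\in\mathbb Z/3\mathbb Z$ with $w_i=1$, and six periods labelled $i$ and $i'$. Consumer $i$ must use one unit in period $i$. He splits a second unit into $x_i$ in period $i+1$ and $1-x_i$ in period $i'$, and he prefers $x_i=1$. Let $s_i\in\{0,1\}$ indicate whether he subscribes. Under HP, his cost as a subscriber is

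$$1+s_{i-1}x_{i-1}+x_i(x_i+s_{i+1})+3(1-x_i)^2 .$$

His optimum is $x_i=(6-s_{i+1})/8$, so his equilibrium cost is

$$\tfrac74+\tfrac{10}{16}\,s_{i-1}+\tfrac{11}{16}\,s_{i+1}.$$

With an outside option costing $\frac74+\frac{21}{32}$, he wants to subscribe exactly when $i+1$ does not. Since the cycle is odd, no state is foresightedly stable.

The incentive to switch under HP is nevertheless limited by the size of the consumer.

**Proposition 2.** *Let $C_h(x)=a_{1,h}x+a_2x^2$ and $b=b^{\rm HP}$. In a myopically stable state, consumer $n$ gains at most $\kappa_ja_2E_n^2$ from a foresighted switch to provider $j$.*

*Proof:* Let $\ell$ be his profile at the new equilibrium. Let $L$ and $L'$ be the aggregated loads of the other subscribers of $j$ before and after the switch. Add their first-order optimality conditions at the two equilibria and drop the nonnegative individual terms. This gives $\langle L'+\ell-L,\,L'-L\rangle\le0$, so $\|L'-L\|\le\|\ell\|\le E_n$.

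Switching with profile $\ell$ against $L$ is not profitable, by myopic stability. Replacing $L$ by $L'$ lowers his bill by $\kappa_ja_2\langle\ell,L-L'\rangle\le\kappa_ja_2E_n^2$. ∎

## VI. Conclusion

We determined which anonymous, continuous and budget-balanced mechanisms guarantee stable subscriptions, for continuously differentiable, strictly convex costs over at least two periods. Rigid consumers force a weighted Shapley value. Myopic flexibility restricts its weights to functions of daily energy, and foresighted flexibility leaves no mechanism. In the quadratic model of [1], HP is the only posted-price mechanism that guarantees myopic stability, and a switching cost of $\kappa_ja_2E_n^2$ also removes all foresighted switches.

Our necessity proofs use arbitrarily many providers with unrestricted profit ratios. We do not know whether the same characterizations hold for identical providers, or for a bounded number of them.
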